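# Estimating the backward error of an ordered second-order Krylov basis is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meerbergen and Pérez bounded the mixed forward–backward error of the basis computed by the two-level orthogonal Arnoldi (TOAR) method by a residual that involves the small second-level matrices. For ordinary Krylov bases, residual bounds can be sharpened to an exact formula. We show that no comparable improvement exists for second-order recurrences, unless P = NP. We consider ordered bases, for which one perturbation must account for all the leading subspaces. For every $\gamma>0$ there is $c>0$ such that, for $n\times n$ coefficients of norm one, it is NP-hard to distinguish a backward error of at most $2^{-n^c}$ from a mixed error of at least $n^{-\gamma}$. Hence, unless P = NP, no upper bound computable in polynomial time is always within a polynomial factor of a fixed positive power of the true error. This remains so when the second-level matrices are supplied. The mixed error can, however, be estimated in polynomial time within a factor exponential in a polynomial of the input length.

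## 1. Introduction

Let $A,B\in\mathbb C^{n\times n}$ and $r_{-1},r_0\in\mathbb C^n$. The recurrence $r_i=Ar_{i-1}+Br_{i-2}$ generates the nested *second-order Krylov subspaces* of Bai and Su [2],
$$\mathcal G_j(A,B;r_{-1},r_0):=\operatorname{span}\{r_{-1},r_0,\dots,r_{j-1}\},\qquad j=0,1,\dots,$$
onto which large quadratic eigenvalue problems and second-order dynamical systems are projected. In the absence of deflation, the SOAR and TOAR methods [2, 4] return a matrix $Q=[q_1,\dots,q_{k+1}]$ with orthonormal columns such that, in exact arithmetic,
$$\mathcal S_j:=\operatorname{span}\{q_1,\dots,q_{j+1}\}$$
equals $\mathcal G_j$ for every $j\le k$. In floating point arithmetic, one asks how much $A$ and $B$ must be changed to make these equalities hold, exactly or nearly.

Lu, Su and Bai [4] proved that TOAR is backward stable for the companion linearization. Meerbergen and Pérez [5] moved the error onto $A$ and $B$, and Ravibabu [8] analyzed a variant of the method. These results are upper bounds, obtained from auxiliary matrices that the algorithm builds along with $Q$.

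For a single matrix $A$ one can do better. Stewart [9] found the smallest perturbation that turns a given subspace into a Krylov subspace. For an ordered basis, the optimal backward error is a distance to Hessenberg form. By Arveson's distance formula [1] it equals $\max_{j<k}\|(I-P_{\mathcal S_{j+1}})AP_{\mathcal S_j}\|$, where $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$. It is therefore natural to try to improve the bound of [5] to a computable quantity comparable with the true error, preferably one that needs only $A$, $B$ and $Q$.

We prove that this is impossible unless P = NP. Theorem 3.1 shows that it is NP-hard to tell an exponentially small error from an inverse polynomial one. By Corollary 3.3, not even a fixed positive power of the error, such as its square root, can be certified in general. The matrices have $\|A\|=\|B\|=1$, which is the most favorable case in [5], so scaling plays no role. Section 4 shows that the exponential size of the gap is the right one, up to the power of $n$ in the exponent.

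NP-hardness is known for some nearness problems with componentwise perturbations [7]; see [6] for a recent survey of nearness problems. Here the perturbations of $A$ and $B$ are unstructured and are measured in the spectral norm. We know of no earlier hardness result for the backward error of a Krylov basis. Our result concerns the worst case and uses the ordering of the basis. We make no claim about the last subspace $\mathcal S_k$ taken alone.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_j$ for the $j$th largest singular value, $\dagger$ for the pseudoinverse, and $e_j$ for a coordinate vector. As in [5], a boldface matrix or vector has an upper and a lower block of $n$ rows, marked $[1]$ and $[2]$. We write $\mathbf v=(v^{[1]};v^{[2]})$ and $\mathbf V_j=[\mathbf v_1,\dots,\mathbf v_j]$. The distance $\operatorname{dist}(\mathcal S,\mathcal T):=\|P_{\mathcal S}-P_{\mathcal T}\|$ equals $\|(I-P_{\mathcal S})P_{\mathcal T}\|$ when the dimensions agree, and equals one otherwise.

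## 2. The TOAR decomposition and the stability analysis by Meerbergen and Pérez

The companion matrix of $A$ and $B$ is
$$C=\begin{bmatrix}A&B\\ I&0\end{bmatrix}.$$
Its Krylov subspace $\mathcal K_j$ with starting vector $(r_0;r_{-1})$ is spanned by the vectors $(r_i;r_{i-1})$, $0\le i<j$. Both blocks of a vector in $\mathcal K_j$ therefore lie in $\mathcal G_j$.

Suppose that $C\mathbf V_k=\mathbf V_{k+1}\underline H$, where $\underline H$ is upper Hessenberg and unreduced, that is, it has no zero subdiagonal entry. If $\mathbf v_1=(r_0;r_{-1})$, then $\mathbf V_{j+1}$ spans $\mathcal K_{j+1}$, and so
$$\mathcal G_j(A,B;r_{-1},r_0)=\operatorname{span}\{V^{[2]}_{j+1}\},\qquad 0\le j\le k.\tag{2.1}$$

We use two measures of error. The *mixed error* of $Q$ allows a forward error and arbitrary starting vectors:
$$\eta_{\rm m}:=\inf_{\Delta A,\Delta B,\tilde r_{-1},\tilde r_0}\max\Big\{\|[\Delta A\ \ \Delta B]\|,\ \max_{0\le j\le k}\operatorname{dist}\big(\mathcal S_j,\mathcal G_j(A+\Delta A,B+\Delta B;\tilde r_{-1},\tilde r_0)\big)\Big\}.$$
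The *backward error*, for the starting vectors $q_1,q_2$, allows neither:
$$\eta_{\rm b}:=\inf\big\{\|[\Delta A\ \ \Delta B]\|:\ \mathcal G_j(A+\Delta A,B+\Delta B;q_1,q_2)=\mathcal S_j\text{ for }0\le j\le k\big\}.$$
Clearly $\eta_{\rm m}\le\min\{1,\eta_{\rm b}\}$.

A *second level* for $Q$ is a pair $(\mathbf V_{k+1},\underline H)$ such that

- $\mathbf V_k=(I_2\otimes Q)\mathbf U_k$ for some $\mathbf U_k$ of full column rank;
- $V^{[2]}_{k+1}=QN$ with $N$ upper triangular and nonsingular;
- $\underline H\in\mathbb C^{(k+1)\times k}$ is unreduced upper Hessenberg.

TOAR produces data of this form when there is no deflation or breakdown. Following [5], we attach to a second level the matrix
$$E:=-(C\mathbf V_k-\mathbf V_{k+1}\underline H)\mathbf V_k^\dagger .$$

Part (i) below is the argument of [5, Theorem 3.1], applied to all the leading subspaces at once.

**Proposition 2.1.** *Let $\|A\|,\|B\|\le1$.*

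*(i) Every second level satisfies $\eta_{\rm m}\le9\|E\|$.*

*(ii) The infimum of $\|E\|$ over all second levels is at most $\eta_{\rm b}$.*

*Proof.* (i) Put $e=\|E\|$. Since $\eta_{\rm m}\le 1$, we may assume $e\le1/2$. Partition $E$ into $n\times n$ blocks and let
$$S=\begin{bmatrix}I&(I+E_{21})^{-1}E_{22}\\0&(I+E_{21})^{-1}\end{bmatrix}.$$
By [5, Lemma 3.5 and (3.2)–(3.3)], $S(C+E)S^{-1}$ is the companion matrix of $A+\Delta A$ and $B+\Delta B$, where
$$\|\Delta A\|\le e+\frac{e(1+e)}{1-e}\le4e,\qquad \|\Delta B\|\le e(2+e)+\frac{e(1+e)^2}{1-e}\le7e.$$
This matrix maps $S\mathbf V_k$ to $S\mathbf V_{k+1}\underline H$. By (2.1), the corresponding second-order Krylov subspaces are $(I+E_{21})^{-1}\mathcal S_j$, and these are within distance $e$ of $\mathcal S_j$.

(ii) Take a perturbation admissible for $\eta_{\rm b}$ and let $r_i$ be the perturbed sequence. Set $\mathbf v_j=(r_{j-1};r_{j-2})$, and let $\underline H$ have ones on its subdiagonal and zeros elsewhere. This is a second level with $\|E\|\le\|[\Delta A\ \ \Delta B]\|$. ∎

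Thus every basis with a small backward error has a second level that certifies its quality. The next section shows that finding one, or any substitute for it, is hard.

## 3. Hardness of estimating the error of an ordered basis of $\mathcal G_k(A,B;r_{-1},r_0)$

Let $\Gamma$ be a simple graph with $s$ vertices and $m$ edges, let $\kappa\ge1$, and put $p=\kappa(\kappa+1)/2$. Deciding whether $\Gamma$ has a clique on $\kappa+1$ vertices is NP-complete [3]. We assume $\kappa<s$ and $p\le m$, since otherwise there is no such clique. We first state the main theorem and its consequences, and prove the theorem at the end of the section.

**Theorem 3.1.** *Fix an integer $K\ge201$. Let $w$ be the least power of two with $w\ge\max\{s,m,128\}$. Put $n=w^K$, $k=n/2$ and $Q=[e_1,\dots,e_{k+1}]$, and let $\epsilon\le1$ be a power of two.*

*In time polynomial in $w$ and $\log(1/\epsilon)$, one can construct $A,B\in\mathbb R^{n\times n}$ and a rational second level for $Q$ with $\|E\|\le\epsilon$. The matrices $A$ and $B$ have norm one and dyadic entries of $O(\log(n/\epsilon))$ bits, and the following hold.*

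*(i) If $\Gamma$ has a clique on $\kappa+1$ vertices, then $\eta_{\rm b}\le2^{-n^{1/K}}$.*

*(ii) If it has none, then $\eta_{\rm m}\ge\epsilon\,n^{-100/K}$.*

**Remark 3.2.** Taking $\epsilon=1$ and $K\ge100/\gamma$ gives the gap stated in the abstract. One may also regard $\epsilon$ as the unit roundoff. Proposition 2.1 then gives $\eta_{\rm m}\le9\epsilon$ in both cases. In case (ii) this bound is correct up to the factor $9n^{100/K}$, while in case (i) it is exponentially too large. We have not tried to optimize the exponents.

**Corollary 3.3.** *Assume $\mathrm P\ne\mathrm{NP}$, and consider rational $A,B,Q$ with $\|A\|=\|B\|=1$.*

*(a) Let $\theta>0$ and $f(n)=O(2^{n^{1/202}})$; for instance, $f$ may be any polynomial. No polynomial-time algorithm always returns a number $\beta$ with*
$$\eta_{\rm m}\le\beta\le f(n)\,\eta_{\rm b}^{\theta}.$$
*This holds even if the input includes a second level with $\|E\|\le n^{-a}$, for any fixed integer $a\ge0$.*

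*(b) Let $K\ge201$. No polynomial-time algorithm finds a second level with $\|E\|<n^{-100/K}/9$ whenever one with $\|E\|\le2^{1-n^{1/K}}$ exists.*

*Proof.* (a) Apply Theorem 3.1 with $K=201$ and $\epsilon=n^{-a}$. For large $n$ we have $f(n)2^{-\theta n^{1/201}}<n^{-a-100/201}$, so $\beta$ decides the clique problem. The finitely many smaller graphs can be treated directly.

(b) Take $\epsilon=1$. By Proposition 2.1, a second level with $\|E\|\le2^{1-n^{1/K}}$ exists in case (i), and none with $\|E\|<n^{-100/K}/9$ exists in case (ii). Running the algorithm for its time bound and checking its output in rational arithmetic would decide the clique problem. ∎

### The construction

For an edge $l\in\{1,\dots,m\}$ with endpoints $a<b$, let $g_l=e_a-e_b\in\mathbb R^s$. Set $d=2w$ and $M=w^4$. We divide the coordinates of $\mathbb C^n$ into eight consecutive groups.

| Group | Variables | Size |
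|---|---|---|
| 1 | the two starting coordinates | $2$ |
| 2 | a delay line $y=(y_1,\dots,y_d)$, $y_i\in\mathbb C^\kappa$ | $d\kappa$ |
| 3 | vertex variables $x_c\in\mathbb C^s$, $1\le c\le M$ | $Ms$ |
| 4 | *blocked* coordinates | $M\kappa$ |
| 5 | edge variables $x_{c,l}\in\mathbb C$, $1\le c\le M$, $1\le l\le m$ | $Mm$ |
| 6 | more blocked coordinates | $Mp$ |
| 7 | idle coordinates | the remainder |
| 8 | outputs $o\in\mathbb C^s$ and $o_A,o_B\in\mathbb C^{M(\kappa+p)}$ | $s+2M(\kappa+p)$ |

Let $x$ collect groups 3 and 5, and let $u$ collect groups 4 and 6. Define $t_1$ and $t_2$ so that $\mathcal S_{t_1}$ consists of groups 1–4 and $\mathcal S_{t_2}$ of groups 1–6. Both $t_2+1$ and the size of group 8 are at most $5w^5$. In particular, group 8 is orthogonal to $\mathcal S_k$.

Let $T$ be the diagonal matrix that multiplies $x_c$ by $\mu_c$ and $x_{c,l}$ by $\mu_{c,l}$, where
$$\mu_c=\tfrac12-c\,w^{-5},\qquad \mu_{c,l}=\mu_c-l\,w^{-12}.$$
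These numbers lie in $[\frac14,\frac12-w^{-5}]$ and are at least $w^{-12}$ apart. Define
$$Gx=\sum_c x_c+\sum_{c,l}x_{c,l}\,g_l,\qquad G_\epsilon=\epsilon w^{-3}G,\qquad Jy=(0,y_1,\dots,y_{d-1}).$$
Then $\|G\|\le\sqrt{M(s+2m)}\le w^3/2$. For a vector $v$ with parts $x,y,u$, set
$$(Av)_x=Tx,\quad (Av)_y=Jy,\quad (Av)_o=G_\epsilon x,\quad (Av)_{o_A}=u,\qquad (Bv)_{o_B}=u.\tag{3.1}$$
All other parts of $Av$ and $Bv$ are zero. We have $\|A\|=\|B\|=1$, and $\|C\|\le\sqrt2$ because $A$ and $B$ have orthogonal ranges. Moreover,
$$C^2\mathbf v=0\quad\text{if both blocks of $\mathbf v$ are supported on groups 7 and 8.}\tag{3.2}$$

The idea is as follows. Each blocked coordinate forces the Krylov subspace to take in one more direction from the variables $x$. The output $G_\epsilon x$ of such a direction leaves $\mathcal S_k$ and has to be cancelled. A Jordan block has an exponentially large resolvent inside the unit disc (see, e.g., [11]), so the delay line lets a tiny perturbation cancel all outputs in a $\kappa$-dimensional subspace. Group 4 forces this subspace to be chosen before the edge variables appear. Group 6 then requires it to contain $p$ of the vectors $g_l$.

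The proof uses six lemmas. The first is a quantitative form of a standard link between cliques and the rank of incidence vectors; see [10] for a related reduction.

**Lemma 3.4.** *If $\Gamma$ has a clique on $\kappa+1$ vertices, then $p$ of the vectors $g_l$ lie in a real $\kappa$-dimensional subspace. Conversely, if $p$ of them lie within distance $s^{-2}$ of a $\kappa$-dimensional subspace $\mathcal L\subset\mathbb C^s$, then $\Gamma$ has such a clique.*

*Proof.* For the first claim, take the vectors supported on the clique whose entries sum to zero.

For the converse, suppose that the $p$ edges contain a forest with $\kappa+1$ edges. Some nontrivial combination $h=\sum a_lg_l$ over this forest is orthogonal to $\mathcal L$. Deleting edge $l$ splits a tree in two, and the entries of $h$ on either part sum to $\pm a_l$. Hence $h\neq0$ and $|a_l|\le\sqrt s\,\|h\|$. This gives the contradiction
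$$\|h\|=\|(I-P_{\mathcal L})h\|\le(\kappa+1)s^{-3/2}\|h\|<\|h\|.$$
So, if the components formed by the $p$ edges have $s_i+1$ vertices, then $\sum s_i\le\kappa$. Now $p\le\sum s_i(s_i+1)/2\le\kappa(\kappa+1)/2=p$. Equality forces a single component, complete on $\kappa+1$ vertices. ∎

The next two lemmas give upper bounds on the errors. The first shows that breakdowns and deflations can be removed by arbitrarily small perturbations. It holds for any $A$, $B$ and $Q$.

**Lemma 3.5.** *Let $\widetilde C$ be a companion matrix with $\widetilde C\mathbf V_k=\mathbf V_{k+1}\underline H$. Suppose that $\mathbf V_k$ has full column rank, $\underline H$ is upper Hessenberg, and $V^{[2]}_{k+1}=QN$ with $N$ upper triangular. Then $\eta_{\rm m}\le\|\widetilde C-C\|$. If also $\mathbf v_1=(q_2;q_1)$ and $\underline He_1=e_2$, then $\eta_{\rm b}\le\|\widetilde C-C\|$.*

*Proof.* Replace the zeros on the diagonal of $N$ and on the subdiagonal of $\underline H$ by $\tau>0$, obtaining $N_\tau$ and $\underline H_\tau$. Let $\mathbf V_{k+1}(\tau)$ have upper block $[QN_\tau\underline H_\tau\ \ v^{[1]}_{k+1}]$ and lower block $QN_\tau$.

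The lower block of the hypothesis reads $V_k^{[1]}=QN\underline H$, so $\mathbf V_{k+1}(\tau)\to\mathbf V_{k+1}$ as $\tau\to0$. Thus $(\mathbf V_{k+1}(\tau),\underline H_\tau)$ is a second level for small $\tau$, and
$$F_\tau:=-\big(\widetilde C\mathbf V_k(\tau)-\mathbf V_{k+1}(\tau)\underline H_\tau\big)\mathbf V_k(\tau)^\dagger\longrightarrow0.\tag{3.3}$$
The lower block of $F_\tau$ is zero. Hence $\widetilde C+F_\tau$ is a companion matrix, and it maps $\mathbf V_k(\tau)$ to $\mathbf V_{k+1}(\tau)\underline H_\tau$. By (2.1), the corresponding second-order Krylov subspaces are exactly the $\mathcal S_j$.

Under the additional hypothesis, the first two columns of $N$ are $e_1$ and $e_2$. These columns and the first column of $\underline H$ are not modified, so $\mathbf v_1(\tau)=(q_2;q_1)$. ∎

**Lemma 3.6.** *Let $A,B$ be as in (3.1), and let $\widetilde Ae_2=0$. Suppose that to each blocked index $j$ we can assign an eigenvector $f_j$ of $\widetilde A$, supported on indices smaller than $j$ in groups 2, 3 and 5, so that the $f_j$ are linearly independent. Then $\eta_{\rm b}\le\|\widetilde A-A\|$.*

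*Proof.* Let $\widetilde C$ be the companion matrix of $\widetilde A$ and $B$. For $2\le j\le k+1$, put
$$\mathbf v_1=(e_2;e_1),\qquad \mathbf v_j=\begin{cases}(f_j;0)&\text{if $j$ is blocked},\\ (0;e_j)&\text{otherwise.}\end{cases}\tag{3.4}$$
These vectors are linearly independent, and their lower blocks form an upper triangular matrix. We have $\widetilde C\mathbf v_1=\mathbf v_2$, and $\widetilde C\mathbf v_j=0$ if $j\ge2$ is not blocked. If $j$ is blocked and $\widetilde Af_j=\lambda f_j$, then
$$\widetilde C\mathbf v_j=\lambda\mathbf v_j+(0;f_j)\in\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_j\}.$$
Hence Lemma 3.5 applies. ∎

The remaining lemmas give the lower bound. By a *test point* we mean a number $z=\lambda+\mathrm i\,w^{-20}$, where $\lambda$ is an eigenvalue of $T$. Every test point satisfies $\frac14\le|z|\le\frac12$ and $\|(zI-T)^{-1}\|=w^{20}$. We first show that $zI-C$ has at most $\kappa$ very small singular values.

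**Lemma 3.7.** *If $z$ is a test point and the part $y_d$ of $v^{[1]}$ is zero, then $\|(zI-C)\mathbf v\|\ge w^{-22}\|\mathbf v\|$.*

*Proof.* Let $\phi=\|(zI-C)\mathbf v\|$, and let $x,y$ be the parts of $v^{[1]}$. The corresponding parts of $(zI-C)\mathbf v$ are $(zI-T)x$ and $(zI-J)y$. Hence $\|x\|\le w^{20}\phi$. Also $\|y\|\le2\phi$, because $\|Jy\|=\|y\|$ and $|z|\le\frac12$.

Write $\mathbf v=\mathbf a+\mathbf b$, where $\mathbf a$ keeps only these two parts. Then $\mathbf b$ lies in the subspace $\mathcal Z$ of vectors whose upper block has $x=0$ and $y=0$. The matrix $C$ maps $\mathcal Z$ to vectors whose upper block is supported on group 8. So $\mathcal Z$ is invariant, and $C^4=0$ on $\mathcal Z$ by (3.2). The inverse of $zI-C$ on $\mathcal Z$ therefore has norm at most $\sum_{j=0}^34^{j+1}2^j=2340$.

It follows that $\|\mathbf b\|\le2340(\phi+2\|\mathbf a\|)$. Since $\|\mathbf a\|\le(w^{20}+2)\phi$, we get $\|\mathbf v\|\le10^4w^{20}\phi\le w^{22}\phi$. ∎

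If the rows of a matrix $X$ are indexed like the entries of $x$, we write $X_c$ for the $s$ rows belonging to $x_c$, and $X_{c,l}$ for the row belonging to $x_{c,l}$.

**Lemma 3.8.** *If $\eta_{\rm m}<\epsilon w^{-100}$, there is such a matrix $X$, with $\|X\|\le1$, and a submatrix $\widehat X$ formed by its leading columns, with the following properties.*

*(a) The rows $\widehat X_{c,l}$ together form a matrix of norm at most $w^{-100}$.*

*(b) $\sum_c\|\widehat X_c\|_F^2\ge M\kappa-3w^2$ and $\|X\|_F^2\ge M(\kappa+p)-3w^2$.*

*(c) At every test point, $\Phi(z):=G(zI-T)^{-1}X$ satisfies $\sigma_{\kappa+1}(\Phi(z))\le1$.*

*Proof.* Put $\delta=\epsilon w^{-100}$. Choose a companion matrix $\widetilde C$ with $\|\widetilde C-C\|\le\delta$, and starting vectors for which its second-order Krylov subspaces are within distance $\delta$ of the $\mathcal S_j$. The last of these subspaces has dimension $k+1$, so $\dim\mathcal K_k=k$. The Arnoldi process gives $\widetilde C\mathbf V_{k-1}=\mathbf V_k\underline H$, where $\mathbf V_k$ has orthonormal columns and $\underline H=(h_{ij})$ is upper Hessenberg. Furthermore,
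$$\|(I_2\otimes(I-P_{\mathcal S_j}))\mathbf V_j\|\le\delta,\qquad j\le k.\tag{3.5}$$

The range of $\widetilde C\mathbf V_{k-1}$ lies in that of $\mathbf V_k$, and $\|\widetilde C\|\le2$. By (3.5), the rows of $C\mathbf V_{k-1}$ in group 8 form a matrix of norm at most $3\delta$. In view of (3.1), this means that
$$\|G_\epsilon x^{[1]}\|^2+\|u^{[1]}\|^2+\|u^{[2]}\|^2\le9\delta^2\quad\text{for every unit vector }\mathbf v\in\mathcal K_{k-1},\tag{3.6}$$
where $x^{[i]}$ and $u^{[i]}$ are the parts of $v^{[i]}$.

*A nearly invariant subspace.* By (3.2), $C^2$ has rank at most $2(t_2+1)$, so $\|C^2\|_F^2\le40w^5\le w^6$. There are at least $w^{200}$ indices $j$ with $t_2\le j\le k-2$. For one of them, $\|C^2\mathbf v_j\|\le w^{-97}$, and therefore
$$|h_{j+1,j}h_{j+2,j+1}|=|\mathbf v_{j+2}^*\widetilde C^2\mathbf v_j|\le w^{-97}+4\delta\le w^{-96}.$$
Hence $|h_{t+1,t}|\le w^{-48}$ for some $t$ with $t_2\le t\le k-1$. If $H$ is the leading $t\times t$ block of $\underline H$, then
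$$\|C\mathbf V_t-\mathbf V_tH\|\le w^{-47}.\tag{3.7}$$
Let $X$ consist of the rows of $V_t^{[1]}$ that belong to $x$, and let $\widehat X$ be its first $t_1$ columns. Property (a) follows from (3.5) with $j=t_1$.

*Proof of (b).* The squared row norms of $\mathbf V_{t_1}$ are at most one, and they sum to $t_1=1+d\kappa+Ms+M\kappa$. By (3.5) and (3.6), the rows in groups 4–8 contribute at most $10\delta^2t_1\le1$. Apart from these and the rows of the $\widehat X_c$, there are $4+2d\kappa+Ms$ rows. Thus
$$\sum_c\|\widehat X_c\|_F^2\ge M\kappa-d\kappa-4\ge M\kappa-3w^2.$$
Similarly, $t_2=1+d\kappa+M(s+m)+M(\kappa+p)$, and the rows of $\mathbf V_{t_2}$ in groups 4, 6, 7 and 8 contribute at most one. Apart from these and the upper rows belonging to $x$, there are $4+2d\kappa+M(s+m)$ rows. Since $t\ge t_2$, the second inequality follows.

*Proof of (c).* From (3.6) and (3.7) we obtain $\|GX\|\le3w^{-97}$ and $\|TX-XH\|\le w^{-47}$. The identity
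$$\Phi(z)(zI-H)=GX+G(zI-T)^{-1}(TX-XH)$$
then gives $\|\Phi(z)(zI-H)\|\le w^{-24}$.

The vectors $a\in\mathbb C^t$ for which $V_t^{[1]}a$ has $y_d=0$ form a subspace of codimension at most $\kappa$. On this subspace, Lemma 3.7 and (3.7) give
$$\|(zI-H)a\|\ge(w^{-22}-w^{-47})\|a\|\ge w^{-23}\|a\|.$$
Its image under $zI-H$ therefore also has codimension at most $\kappa$, and $\Phi(z)$ has norm at most $w^{-1}$ on that image. The Courant–Fischer theorem gives (c). ∎

**Lemma 3.9.** *If matrices $X$ and $\widehat X$ with the properties in Lemma 3.8 exist, then $\Gamma$ has a clique on $\kappa+1$ vertices.*

*Proof.* We use the expansion
$$\Phi(z)=\sum_c\frac{X_c}{z-\mu_c}+\sum_{c,l}\frac{g_lX_{c,l}}{z-\mu_{c,l}}.\tag{3.8}$$
At the test point $z=\lambda+\mathrm iw^{-20}$, the terms whose pole is not $\lambda$ have a sum of norm at most $\|G\|w^{12}\le w^{15}/2$.

*Choosing an index $c$.* Taking $\lambda=\mu_c$ and using (c), we find
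$$\sigma_{\kappa+1}(\widehat X_c)\le\sigma_{\kappa+1}(X_c)\le w^{-20}(1+w^{15}/2)\le w^{-5}.$$
Hence $\|\widehat X_c\|_F^2\le\|X_c\|_F^2\le\kappa+w^{-9}$.

Call $c$ *good* if $\|\widehat X_c\|_F^2\ge\kappa-\frac12$. In that case $\sigma_\kappa(\widehat X_c)^2\ge\frac12-w^{-9}$, so $\sigma_\kappa(\widehat X_c)\ge\frac12$. By the first inequality in (b), at most $7w^2$ indices are not good. By the second,
$$\sum_{c,l}\|X_{c,l}\|^2\ge Mp-3w^2-1.$$
Call an edge $l$ *heavy for $c$* if $\|X_{c,l}\|\ge w^{-1}$. If every good index had at most $p-1$ heavy edges, this sum would be at most
$$7w^2m+M(p-1)+Mmw^{-2}\le M(p-1)+8w^3.$$
That is impossible, because $M=w^4$. Fix a good index $c$ with at least $p$ heavy edges. Let $\mathcal L$ be spanned by $\kappa$ leading left singular vectors of $\widehat X_c$.

*Every heavy edge is close to $\mathcal L$.* Let $l$ be heavy for $c$ and take $z=\mu_{c,l}+\mathrm iw^{-20}$. By (c), there is a $\kappa$-dimensional subspace $\mathcal M\subset\mathbb C^s$ such that $\Pi=I-P_{\mathcal M}$ satisfies $\|\Pi\Phi(z)\|\le1$. Isolating the pole $\mu_{c,l}$ in (3.8) gives $\|\Pi g_l\|\,\|X_{c,l}\|\le w^{-5}$, whence
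$$\|\Pi g_l\|\le w^{-4}.\tag{3.9}$$

Now keep the same $z$ and restrict (3.8) to the columns of $\widehat X$. By (a), the second sum has norm at most $\|G\|w^{20}w^{-100}\le1$. The terms of the first sum with index different from $c$ have a sum of norm at most $2w^5\|G\|\le w^8$. Since $|z-\mu_c|\le2w^{-11}$, we get
$$\|\Pi\widehat X_c\|\le2w^{-11}(w^8+2)\le3w^{-3}.$$
Every unit vector of $\mathcal L$ has the form $\widehat X_ca$ with $\|a\|\le2$. Thus $\operatorname{dist}(\mathcal L,\mathcal M)=\|\Pi P_{\mathcal L}\|\le6w^{-3}$. Together with (3.9), this yields
$$\|(I-P_{\mathcal L})g_l\|\le w^{-4}+6\sqrt2\,w^{-3}\le w^{-2}\le s^{-2}.$$
The subspace $\mathcal L$ does not depend on $l$, so Lemma 3.4 provides the clique. ∎

We can now assemble the proof of the main theorem.

*Proof of Theorem 3.1.* Let $A$ and $B$ be given by (3.1). The claims about their norms and entries are clear from the construction. Since $w^{-100}=n^{-100/K}$, statement (ii) follows from Lemmas 3.8 and 3.9.

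*Statement (i).* By Lemma 3.4, there is $L\in\mathbb R^{s\times\kappa}$ with orthonormal columns whose range contains $p$ of the $g_l$. Let $\widetilde A=A+\Delta$, where the only nonzero parts of $\Delta v$ are
$$(\Delta v)_{y_1}=2^{-w}L^TG_\epsilon(2T)^dx,\qquad (\Delta v)_o=-2^{-w}Ly_d .$$
Since $\|2T\|\le1$ and $\|G_\epsilon\|\le\frac12$, we have $\|\Delta\|=2^{-w}$.

Suppose that $Tx=\lambda x$ and that $Gx$ lies in the range of $L$. Extend $x$ to a vector $f$ by setting
$$y_i=2^w\lambda^{d-i}L^TG_\epsilon x,\qquad 1\le i\le d,$$
and all other parts equal to zero. Using $d=2w$, we find
$$(\widetilde Af)_{y_1}=\lambda y_1,\qquad (\widetilde Af)_{y_{i+1}}=y_i=\lambda y_{i+1},\qquad (\widetilde Af)_o=(I-LL^T)G_\epsilon x=0.$$
Hence $\widetilde Af=\lambda f$.

Taking one $x_c$ equal to a column of $L$, and the rest of $x$ zero, gives $M\kappa$ eigenvectors supported on groups 2 and 3. We assign them to the indices of group 4. Taking one $x_{c,l}$ equal to one, with $l$ among the $p$ edges, gives $Mp$ eigenvectors supported on groups 2 and 5. We assign them to the indices of group 6. The $x$-parts of all these vectors are linearly independent, so Lemma 3.6 gives $\eta_{\rm b}\le2^{-w}=2^{-n^{1/K}}$.

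*The second level.* This part does not use a clique. Let $\widetilde A$ be $A$ with the block $G_\epsilon$ deleted, so that $\|\widetilde A-A\|\le\epsilon/2$. All coordinate vectors in groups 3 and 5 are eigenvectors of $\widetilde A$. Since $\kappa<s$ and $p\le m$, we may use $M\kappa$ and $Mp$ of them, respectively, as the $f_j$ in (3.4).

The vectors (3.4) are then orthogonal, with norms $1$ or $\sqrt2$. Hence $\widetilde C$, $N$, $\underline H$, $\mathbf V_{k+1}$ and $\mathbf V_k^\dagger$ all have norm at most $2$. Since $N_\tau-N$ and $\underline H_\tau-\underline H$ have norm at most $\tau$, there is an absolute integer constant $c_0$ such that, for $0<\tau\le1/c_0$, the matrix $\mathbf V_k(\tau)$ has full rank and $\|F_\tau\|\le c_0\tau$ in (3.3).

For $\tau=\epsilon/(2c_0)$, the second level $(\mathbf V_{k+1}(\tau),\underline H_\tau)$ is rational and computable in polynomial time. It satisfies $\|E\|\le\|F_\tau\|+\|\widetilde A-A\|\le\epsilon$. ∎

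## 4. Estimating the mixed error within an exponential factor

Corollary 3.3 excludes estimates within the factor $2^{n^{1/202}}$. We now show that a larger exponential factor is attainable. In particular, the difficulty does not lie in recognizing bases with $\eta_{\rm m}=0$.

**Theorem 4.1.** *There is a polynomial $\pi$ with the following property. For rational $A,B,Q$ of total bit length $\Lambda$, with $\|A\|,\|B\|\le1$, either $\eta_{\rm m}=0$ or $2^{-\pi(\Lambda)}\le\eta_{\rm m}\le1$. One can decide which in polynomial time.*

*Proof.* For $1\le j\le k+1$, let $O_j$ be the matrix with block rows
$$(I-P_{\mathcal S_{j+i-1}})\,[0\ \ I]\,C^i,\qquad 0\le i\le k+1-j,$$
and let $\mathcal N_j$ be its kernel. Then $C\mathcal N_j\subset\mathcal N_{j+1}$ for $j\le k$, and vectors in $\mathcal N_j$ have their lower block in $\mathcal S_{j-1}$. The dimensions of the $\mathcal N_j$ can be computed in polynomial time.

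Suppose first that $\dim\mathcal N_j\ge j$ for all $j$. Choose a nonzero $\mathbf v_1\in\mathcal N_1$. Given $\mathbf v_1,\dots,\mathbf v_j$, put $\mathbf v_{j+1}=C\mathbf v_j$ if this vector is outside their span. Otherwise take any vector of $\mathcal N_{j+1}$ outside their span. Lemma 3.5, with $\widetilde C=C$, gives $\eta_{\rm m}=0$.

Suppose instead that $\dim\mathcal N_j<j$ for some $j$. There is nothing to prove if $\eta_{\rm m}=1$, so let $\eta_{\rm m}<\delta<1$. Choose a perturbed companion matrix $\widetilde C$ and starting vectors with error at most $\delta$. The resulting subspace $\mathcal K_j$ has dimension $j$, so it contains a unit vector $\mathbf v$ orthogonal to $\mathcal N_j$.

The lower block of $\widetilde C^i\mathbf v$ lies in a subspace within distance $\delta$ of $\mathcal S_{j+i-1}$. Also $\|\widetilde C^i\|\le3^i$ and $\|\widetilde C^i-C^i\|\le i3^{i-1}\delta$. Hence $\|O_j\mathbf v\|\le(k+1)^23^k\delta$. On the other hand, $O_j$ is a rational matrix of bit length polynomial in $\Lambda$, so its smallest nonzero singular value is at least $2^{-\operatorname{poly}(\Lambda)}$. Letting $\delta\to\eta_{\rm m}$ completes the proof. ∎

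Returning $\beta=0$ in the first case and $\beta=1$ in the second gives $\eta_{\rm m}\le\beta\le2^{\pi(\Lambda)}\eta_{\rm m}$.

## 5. Conclusions

The analysis of Meerbergen and Pérez certifies a second-order Krylov basis through its second-level matrices. For ordered bases, we have shown that these matrices cannot in general be recovered from the basis in polynomial time, unless P = NP. Under the same assumption, the bound cannot be replaced by an efficiently computable one that is always within a polynomial factor of a fixed positive power of the true error. For ordinary Krylov bases both tasks are easy.

The hard instances are large and close to breakdown, and they do not contradict the stability of TOAR. We leave open whether hardness persists when the lower threshold $n^{-\gamma}$ is replaced by a constant, or when $A$ and $B$ are Hermitian.
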